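# Solving Sign-Solvable Linear Programs by Circulations

Claude

*Autonomous unpublished manuscript*

## Abstract

Iwata and Kakimura proved that a totally sign-nonsingular linear program $\max\{cx \mid Ax=b,\ x\ge 0\}$ is sign-solvable, and that the sign pattern of an optimal solution, if there is one, can be found in $\mathrm{O}(m\gamma)$ time. Here $m$ counts the rows of $A$, and $\gamma$ counts the nonzero entries of $A$, $b$, and $c$. We give a short proof of this theorem. Our algorithm repeats a marking procedure and a graph search. A circulation in the final graph supplies magnitudes for the data under which a $\{0,1\}$-vector is optimal. The algorithm applies to every linear program that is promised to be sign-solvable: within the same time bound, it finds the sign pattern of an optimal solution or reports that no optimal solution exists.

## 1 Introduction

We study the linear program $\mathrm{LP}(A,b,c)$ given by

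$$\begin{array}{ll}\text{maximize} & cx\\ \text{subject to} & Ax=b,\\ & x\ge 0,\end{array}$$

when only the signs of its data are known. Let $m\ge1$ be the number of equations and $\gamma$ the number of nonzero entries in the data.

A *realization* of $\mathrm{LP}(A,b,c)$ is a program $\mathrm{LP}(\tilde A,\tilde b,\tilde c)$ in which every entry has the same sign ($+$, $0$, or $-$) as the corresponding entry of $A$, $b$, or $c$. Feasible solutions are nonnegative, so we identify their sign patterns with their supports. The program is *sign-solvable* if the family of supports of optimal solutions, possibly empty, is the same for all realizations.

This notion is due to Iwata and Kakimura [5]. It extends the sign-solvability of linear systems [2], and it has an analogue for linear complementarity problems [6]. Recognizing sign-solvable programs is NP-hard, but Iwata and Kakimura identified a subclass that can be recognized in polynomial time, the *totally sign-nonsingular* programs. Their main theorem [5, Theorem 8.6] finds the sign pattern of an optimal solution of such a program, or detects infeasibility or unboundedness, in $\mathrm{O}(m\gamma)$ time.

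Their proof is the only earlier one we know. It relies on characterizations of totally sign-nonsingular matrices by Kim and Shader [7] and by Shao and Ren [11]. It develops an optimality criterion based on the parities of alternating paths, shows that two contraction operations preserve total sign-nonsingularity, and finds a contraction that also preserves boundedness. The base case of the recursion is solved by weighted bipartite matching.

Our proof needs none of these ingredients. For a sign-solvable program it is enough to solve one realization, and *we choose that realization only after the algorithm has stopped*. The algorithm assigns signs to rows until a certain directed graph certifies optimality. We then take the values of a circulation in this graph as magnitudes of the data. Flow conservation at the rows gives primal feasibility, and flow conservation at the columns gives complementary slackness.

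The analysis is valid for arbitrary sign patterns (Theorem 5.2), so no matrix property has to be maintained through a recursion. It yields the theorem of Iwata and Kakimura and extends the $\mathrm{O}(m\gamma)$ bound to all sign-solvable programs (Theorem 5.3). In the larger class, sign-solvability is assumed rather than tested, and we do not always distinguish infeasible programs from unbounded ones. The only outside results we use are two textbook facts, stated in Section 2.

Several ideas are borrowed. Proposition 3.1 is [5, Theorem 5.1], and we reprove it by Cramer's rule, as is done there. Our marking procedure is the unisigned partition of [5, Section 7.1] with the row signs recorded, implemented with counters as in Horn satisfiability [4]. Steps 1 and 2 of our algorithm are essentially the feasibility and boundedness tests of [5]. That paper also observes that one realization suffices, and it rescales rows to have sum zero. The relation between zero line sums and directed cycles is classical; see [1]. Our loop is modeled on the primal-dual method [3]. Optimality in some realization is studied in interval linear programming under the name of weak optimality [8]. What is new here is the criterion of Section 4 together with the loop that attains it.

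Section 2 fixes notation, and Section 3 derives sign-solvability from total sign-nonsingularity. Section 4 gives the optimality criterion. Section 5 presents the algorithm and proves the main theorem.

## 2 Matrices and Directed Graphs

Let $U$ and $V$ be the row and column sets of $A$, and put

$$A_{\mathrm p}=\begin{pmatrix}A & -b\end{pmatrix},\qquad A_{\mathrm d}=\begin{pmatrix}-c\\ A\end{pmatrix}.$$

The last column of $A_{\mathrm p}$ has index $g$, and we write $a_{ig}=-b_i$. Unless another matrix is named, a *row* is an element of $U$ and a *column* is an element of $V\cup\{g\}$. We write $A_J$ for the submatrix with column set $J$, and $\chi_J$ for the characteristic vector of $J$.

The input is the list of positions and signs of the nonzero entries. The algorithm ignores rows and variables that do not occur in this list, and sets such variables to zero.

A row $i$ is *balanced* on a column set $S$ if the entries $a_{ij}$ with $j\in S$ either are all zero or include both signs. **If a row is balanced on $S$, its magnitudes can be chosen so that its sum over $S$ is zero.** Indeed, give its $p$ positive entries in $S$ the value $1/p$ and its $q$ negative entries in $S$ the value $-1/q$.

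A *signing* is a row vector $\sigma\in\{+1,0,-1\}^U$. Row $i$ is *signed* if $\sigma_i\ne0$ and *unsigned* otherwise. The directed graph $D(\sigma)$ has vertex set $U\cup V\cup\{g\}$ and the following arcs:

$$\begin{array}{lll}
j\to i\ \text{ if }\sigma_ia_{ij}>0,\quad & i\to j\ \text{ if }\sigma_ia_{ij}<0\quad & (i\in U,\ j\in V\cup\{g\}),\\[2pt]
j\to g\ \text{ if }c_j<0, & g\to j\ \text{ if }c_j>0 & (j\in V).
\end{array}$$

Thus the arcs correspond bijectively to the nonzero entries of $c$ and of the signed rows of $A_{\mathrm p}$. Unsigned rows are isolated vertices. A vertex $u$ *reaches* a vertex $v$ if there is a directed path, possibly of length zero, from $u$ to $v$.

The following standard facts are used only in Section 3. A nonzero null vector of a matrix is *elementary* if its support is minimal among those of the nonzero null vectors. A *basis* is a set $B\subseteq V$ for which $A_B$ is square and nonsingular.

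**Proposition 2.1** (see [9])**.** *Every nonnegative null vector of a real matrix is a sum of nonnegative elementary null vectors.*

**Proposition 2.2** (see [10, Chapter 11])**.** *Suppose that $A$ has rank $m$. Then $\mathrm{LP}(A,b,c)$ has an optimal solution if and only if some basis $B$ satisfies $A_B^{-1}b\ge0$ and $z:=c_BA_B^{-1}A-c\ge0$. For such a basis, the optimal solutions are exactly the feasible solutions $x$ with $zx=0$.*

## 3 Totally Sign-Nonsingular Linear Programs

A matrix with $k$ rows is *totally sign-nonsingular* if the signs of its entries determine the sign of each minor of order $k$. The program $\mathrm{LP}(A,b,c)$ is *totally sign-nonsingular* if $A_{\mathrm p}$ and $A_{\mathrm d}$ have this property and $A$ has $m$ nonzero entries in distinct rows and columns.

**Proposition 3.1** (Iwata and Kakimura [5])**.** *If $\mathrm{LP}(A,b,c)$ is totally sign-nonsingular, then it is sign-solvable, and its realizations are either all feasible or all infeasible.*

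*Proof.* Making the $m$ entries just mentioned large gives a realization with a basis. Since $A_{\mathrm p}$ is totally sign-nonsingular, all realizations have the same bases. In particular, $\tilde A$ always has rank $m$.

For a set $J=\{j_0,\dots,j_m\}$ of $m+1$ columns, let $w^J$ have entry $(-1)^k\det(\tilde A_{\mathrm p})_{J\setminus\{j_k\}}$ at $j_k$ and zeros outside $J$. This is a null vector of $\tilde A_{\mathrm p}$, and its signs do not depend on the realization. Every elementary null vector is a multiple of some $w^J$: extend its support to a set $J$ of size $m+1$ and rank $m$, and apply Cramer's rule. By Proposition 2.1, the supports of nonnegative null vectors are therefore exactly the unions of supports of vectors $w^J$ with $w^J\ge0$ or $w^J\le0$. Those that contain $g$ become, after $g$ is removed, the supports of feasible solutions. Hence all realizations have the same supports of feasible solutions.

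Now fix a basis $B$. By Cramer's rule, the signs of $\tilde A_B^{-1}\tilde b$ do not depend on the realization. Neither do those of the vector $z$ in Proposition 2.2, because $z_B=0$, the matrix $A_{\mathrm d}$ is totally sign-nonsingular, and

$$z_j\det\tilde A_B=\det\begin{pmatrix}-\tilde c_j&-\tilde c_B\\ \tilde A_j&\tilde A_B\end{pmatrix}\qquad(j\in V\setminus B).$$

So if one realization has an optimal solution, a single basis satisfies Proposition 2.2 for all of them. In each realization, the optimal supports are then the feasible supports that avoid the fixed set $\{j\mid z_j>0\}$. $\square$

## 4 Optimality Criterion by Circulations

In this section the sign patterns of $A$, $b$, and $c$ are arbitrary.

**Theorem 4.1.** *Let $\sigma$ be a signing, and let $H$ be a vertex set containing $g$ and all signed rows. Suppose that $H$ induces a strongly connected subgraph of $D(\sigma)$ and that no arc leaves $H$. Let $Z$ be the set of tails of the arcs entering $H$ from outside. Suppose that a column set $S$ contains every column in $H$, that $S\cap Z=\emptyset$, and that every unsigned row is balanced on $S$. Then $\chi_{S\setminus\{g\}}$ is an optimal solution of some realization.*

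*Proof.* Every arc is incident to $g$ or to a signed row, so it either lies inside $H$ or goes from $Z$ to $H$. Since unsigned rows are isolated, $Z\subseteq V$.

Each arc inside $H$ lies on a directed cycle inside $H$. Summing one such cycle for each arc gives a circulation that is positive on all arcs inside $H$. Take its values as the magnitudes of the corresponding entries. In each unsigned row, choose magnitudes so that the sum over $S$ is zero. Give all remaining nonzero entries magnitude one. This defines a realization $\mathrm{LP}(\tilde A,\tilde b,\tilde c)$.

Let $i$ be a signed row. Its nonzero entries lie in columns of $H\cup Z$, so those in $S$ correspond exactly to the arcs at $i$ inside $H$. Hence $\sigma_i\sum_{j\in S}\tilde a_{ij}$ is the inflow minus the outflow of the circulation at $i$, which is zero. Thus all rows of $\tilde A_{\mathrm p}$ sum to zero over $S$. Since $g\in S$, the vector $x=\chi_{S\setminus\{g\}}$ is feasible.

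Put $z=\sigma\tilde A-\tilde c$. For $j\in V$, the entry $z_j$ is the total magnitude of the arcs leaving $j$ minus that of the arcs entering $j$.

- If $j\in H$, all arcs at $j$ lie inside $H$, so $z_j=0$.
- If $j\in Z$, all arcs at $j$ leave $j$, so $z_j>0$.
- Otherwise $j$ is isolated, so $z_j=0$.

Therefore $z\ge0$ and $zx=0$. Every feasible solution $x'$ now satisfies

$$\tilde cx'=\sigma\tilde b-zx'\le\sigma\tilde b=\tilde cx.\qquad\square$$

## 5 Solving Sign-Solvable Linear Programs

### 5.1 Marking Procedure

The algorithm has one subroutine. Its input is a signing $\sigma$ and a column set $Z$.

**Procedure:** $\mathsf{Sweep}(\sigma,Z)$

> Put $\tau=\sigma$ and start with exactly the columns of $Z$ marked. Repeat the following as long as possible. Choose a row $i$ with $\tau_i=0$ that has a nonzero entry in an unmarked column, and all of whose nonzero entries in unmarked columns have the same sign. Set $\tau_i$ to that sign, and mark the columns of those entries. At the end, return $(\tau,S)$, where $S$ is the set of unmarked columns.

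**Lemma 5.1.** *Let $(\tau,S)=\mathsf{Sweep}(\sigma,Z)$.*

(a) *The procedure takes $\mathrm{O}(\gamma)$ time, and every row $i$ with $\sigma_i=0$ is balanced on $S$.*

(b) *Suppose that all rows are balanced on $V\cup\{g\}$ and that every column of $Z$ reaches $g$ in $D(\sigma)$. Then, in $D(\tau)$, every marked column reaches $g$, and so does the head of every arc not in $D(\sigma)$.*

*Proof.* (a) For each row, count its positive entries and its negative entries in unmarked columns. Keep a list of the unsigned rows for which exactly one count is zero. A column is scanned once when it is marked, and a row is scanned once when it is signed, which gives the time bound. A row signed during the procedure is zero on $S$. A row that remains unsigned is balanced on $S$ by the stopping rule.

(b) The procedure only adds arcs, so we use induction on its steps. When row $i$ is signed, it is nonzero and hence has entries of both signs. Thus $\tau_ia_{ij}<0$ for some column $j$. By the choice of $\tau_i$, every such $j$ is already marked and so reaches $g$. It follows that $i$ reaches $g$. Each newly marked column has an arc to $i$, and the head of each new arc is $i$ or a previously marked column. $\square$

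### 5.2 Algorithm Description

**Algorithm:** $\mathsf{Support}(A,b,c)$

**Step 1:** Let $(\tau,S)=\mathsf{Sweep}(0,\emptyset)$. If $g\notin S$, return "infeasible". Otherwise delete the columns outside $S$ from $V$, $A$, and $c$.

**Step 2:** Let $(\sigma,S)=\mathsf{Sweep}(0,\{g\})$. If $c_j>0$ for some $j\in S$, return "no optimum".

**Step 3:** Let $H$ be the set of vertices that $g$ reaches in $D(\sigma)$. Reset $\sigma_i=0$ for all rows $i\notin H$. In the resulting graph $D(\sigma)$, let $Z$ be the set of tails of the arcs entering $H$ from outside.

**Step 4:** Let $(\tau,S)=\mathsf{Sweep}(\sigma,Z)$. If $S$ contains every column in $H$, including $g$, return $S\setminus\{g\}$. Otherwise put $\sigma=\tau$ and go to Step 3.

**Example.** Consider maximizing $-x_2$ subject to $x_1+x_2=1$, $x_1-x_2+x_3=0$, and $x\ge0$. Call the two rows $u$ and $v$. The first execution of Step 3 gives $H=\{g\}$ and $Z=\{2\}$. Step 4 sets $\tau_v=+1$ and marks columns $1$ and $3$, and then sets $\tau_u=-1$ and marks $g$. The second round has $H=\{g,u,v,1,2\}$ and $Z=\{3\}$, and it returns $\{1,2\}$.

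Summing the cycles $g\to u\to2\to g$ and $g\to u\to1\to v\to2\to g$ gives the realization $\tilde A=A$, $\tilde b=(2,0)^\top$, $\tilde c=(0,-2,0)$. In this realization, $(1,1,0)^\top$ is primal optimal and $\sigma=(-1,+1)$ is dual optimal. The algorithm itself never computes the circulation.

### 5.3 Correctness and Complexity Analysis

**Theorem 5.2.** *For arbitrary $A$, $b$, and $c$, Algorithm $\mathsf{Support}$ uses only their signs and stops in $\mathrm{O}(m\gamma)$ time. Its output has the following meaning.*

(i) *If it returns "infeasible", then every realization is infeasible.*

(ii) *If it returns "no optimum", then some realization is feasible, and some realization has no optimal solution.*

(iii) *If it returns a set, then this set is the support of an optimal solution of some realization.*

*Proof.* *Step 1.* In any realization, a nonnegative null vector of $\tilde A_{\mathrm p}$ vanishes on the marked columns. This follows by induction, since the remaining nonzero coefficients of each chosen row have a common sign. This proves (i). It also shows that, when $g\in S$, the deleted variables are zero in every feasible solution of every realization. We may therefore work with the reduced program. By Lemma 5.1 (a), all its rows are balanced on $V\cup\{g\}$, so $\chi_V$ is feasible in some realization.

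*Step 2.* Here $S\subseteq V$, and all rows are balanced on $S$. Hence we can choose $\tilde A$ with $\tilde A\chi_S=0$. If $c_j>0$ for some $j\in S$, we can also choose $\tilde c$ with $\tilde c\chi_S>0$. Adding $\chi_S$ then improves any feasible solution, which proves (ii).

*Steps 3 and 4.* We show that the following holds whenever Step 3 begins:

$$\text{the head of every arc of }D(\sigma)\text{ reaches }g.\tag{$*$}$$

If Step 2 does not stop, the head of each arc of $D(0)$ is $g$ or a column $j$ with $c_j>0$, and so it is marked. Lemma 5.1 (b) therefore gives $(*)$ for the first round.

Suppose that $(*)$ holds when a round begins. No arc leaves $H$, and $g$ reaches every vertex of $H$. Every vertex of $H\setminus\{g\}$ is the head of an arc, so it reaches $g$. Hence $H$ induces a strongly connected subgraph.

Resetting the rows outside $H$ does not change this subgraph. Afterwards $H$ contains all signed rows, so every arc lies inside $H$ or goes from a column of $Z$ to $H$. Thus $(*)$ still holds, and every column of $Z$ reaches $g$. By Lemma 5.1 (b), the signing $\tau$ of Step 4 also satisfies $(*)$.

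Suppose that Step 4 stops. Then $S$ contains the columns in $H$ and avoids $Z$, and every row with $\sigma_i=0$ is balanced on $S$ by Lemma 5.1 (a). Theorem 4.1, applied to $\sigma$, $H$, and $S$, proves (iii).

Otherwise some column $j\in H$ has been marked. Since $j\notin Z$, it was marked by a row $i$ with $\sigma_i=0$ and $\tau_ia_{ij}>0$. This row is isolated in $D(\sigma)$, so $i\notin H$. The graph $D(\tau)$ contains $D(\sigma)$ and the arc $j\to i$. Hence the next set $H$ contains the present one together with the new row $i$.

There are therefore at most $m+1$ rounds. Each round, like each of Steps 1 and 2, takes $\mathrm{O}(\gamma)$ time. $\square$

The main theorem follows. Its second part is the theorem of Iwata and Kakimura.

**Theorem 5.3.** *Algorithm $\mathsf{Support}$ does the following in $\mathrm{O}(m\gamma)$ time, using only the signs of $A$, $b$, and $c$.*

(a) *If $\mathrm{LP}(A,b,c)$ is sign-solvable, it finds the sign pattern of an optimal solution or correctly reports that there is no optimal solution.*

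(b) *If $\mathrm{LP}(A,b,c)$ is totally sign-nonsingular, it decides whether the program is infeasible, is unbounded, or has an optimal solution. In the last case it finds the sign pattern of an optimal solution.*

*Proof.* All realizations of a sign-solvable program have the same optimal supports, so (a) follows from Theorem 5.2. By Proposition 3.1, part (a) applies to a totally sign-nonsingular program. If the answer for such a program is "no optimum", then the program is feasible by Theorem 5.2 (ii) and Proposition 3.1, and hence it is unbounded. $\square$

### 5.4 Finding a Basic Optimal Solution

The proof of the main theorem is complete. Iwata and Kakimura also note that their algorithm yields a numerical optimal solution after one Gaussian elimination. The following supplement recovers this consequence.

**Corollary 5.4.** *Suppose that $\mathrm{LP}(A,b,c)$ is sign-solvable and has an optimal solution. From the signs of the data, one can find in $\mathrm{O}(m\gamma)$ time the support $T$ of an optimal solution such that $A_T$ has linearly independent columns.*

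*Proof.* Let $S$ be the final set of Step 4. Every realization has an optimal solution $x^*$ with support $S\setminus\{g\}$. In particular, all rows are balanced on $S$. Moreover, in every realization, each feasible solution $x$ supported in $S$ is optimal, because $x^*+\varepsilon(x^*-x)$ is feasible for small $\varepsilon>0$.

Start with $T=\emptyset$. While some row is not balanced on $T\cup\{g\}$, add to $T$ a column of $S$ that supplies the missing sign in that row. With counters this takes $\mathrm{O}(\gamma)$ time. At the end, $\chi_T$ is feasible, and hence optimal, in some realization. Thus $T$ is an optimal support in all realizations.

No row is used twice, so $A_T$ has $|T|$ nonzero entries in distinct rows and columns. Its columns are therefore independent in some realization. No proper subset of $T$ is an optimal support in that realization, and by sign-solvability the same holds for the given program. If the columns of $A_T$ were dependent, we could move an optimal solution with support $T$ along a null vector of $A_T$ until a coordinate first vanished. The result would be feasible and supported in $S$, and hence optimal, with a smaller support. This is a contradiction. $\square$

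Solving $A_Tx_T=b$ now gives an optimal solution. If the program is totally sign-nonsingular, at most $m$ augmenting path searches extend the $|T|$ entries above to $m$ nonzero entries in distinct rows and columns, keeping the columns of $T$ covered. Their columns form a basis whose basic solution is optimal, and the total time remains $\mathrm{O}(m\gamma)$.
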